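# Outer approximation by balls for globally minimizing composite functions of unbounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a composition $f\circ g$ over a compact convex set $X\subset\mathbb R^n$ of diameter at most $D$. The $p$ components of $g$ are convex, with subgradients of norm at most $G$. The function $f$ is continuously differentiable and coordinatewise nondecreasing, and $f(y)+\sum_j\lambda_jy_j^2$ is convex. We show that an outer approximation by balls finds a globally $\epsilon$-optimal solution with at most $4^{\lceil 13\tau D^2/\epsilon\rceil}$ convex programs, where $\tau=G^2\sum_j\lambda_j$. Neither $n$ nor $p$ appears in this bound. More generally, let the objective be the upper envelope of a bounded family of concave quadratics, and let $\kappa$ bound the mean of the $r$ largest curvatures of each. Then $4^r$ convex programs give an error below $13\kappa D^2$. In the worst case over $n$, this is optimal up to a constant factor among methods that access $X$ through convex programs. Finally, take a weighted mean of any number of products, each with a fixed number of positive SOS-convex polynomial factors, over a polytope. Under fixed bounds on the degrees, values and scaled gradients of the factors, $2^{O(1/\epsilon)}$ convex programs of polynomial size suffice even if only the expanded objective is given.

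**Key words:** Global optimization, composite function, outer approximation method, multiplicative program, rank of nonconvexity, sum of squares.

## 1. Introduction

Many nonconvex programs can be solved globally because their nonconvexity has low rank [10]. Kuno [11] identified a broad class of this kind: minimize $f(g_1(x),\ldots,g_p(x))$ over a convex set, where each $g_j$ is convex and $f$ is continuous and coordinatewise increasing. His algorithm encloses the outcome set in a union of rectangles in $\mathbb R^p$ and solves one convex program per iteration. In his experiments the number of iterations depended little on $n$, but it grew so quickly with $p$ that he recommended the method only for $p<4$.

The same obstacle appears in the known guarantees. The approximation schemes for indefinite quadratic programs [17] and for low-rank functions [12] are exponential in the rank. The general bounds on approximate Pareto sets [15], including the recent one for convex sets [6], are exponential in $p$. Moreover, methods designed for compositions take the decomposition as part of the input, as do the recent relaxations of [3].

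In this paper we replace the rank by a quantity that can stay bounded as $p$ grows, and that is defined without reference to a decomposition. Suppose that the objective is touched from below, at every feasible point, by a concave quadratic whose matrix has trace at most $\tau$. The matrix may vary arbitrarily from point to point. Let $D$ bound the diameter of the feasible set. We prove the following.

1. A deterministic algorithm finds and certifies a globally $\epsilon$-optimal solution with $2^{O(1+\tau D^2/\epsilon)}$ convex programs. A version of the bound holds for every prescribed decay of the eigenvalues (Theorem 3.3).
2. Kuno's functions have this property if $f$ is smooth, with curvature bounded below, and the $g_j$ are Lipschitz. For the two objectives that he tested, suitably normalized, $\tau$ does not depend on $p$ (Corollary 3.4).
3. For a class of compositions of SOS-convex polynomials on polytopes, the quadratics can be computed from the expanded objective by semidefinite programs of fixed order. The decomposition is never recovered (Theorem 4.3).
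4. Among methods that access the feasible set through convex programs, the error bound of Theorem 3.3 is optimal up to a constant factor. The exponent $1/\epsilon$ is already necessary for geometric means of affine functions (Theorem 5.2).

These results have limits. For fixed $p$ and small $\epsilon$, the earlier schemes are faster. We need a curvature bound on $f$, whereas [11] needs only continuity. The quantity $\tau D^2$ is Euclidean, and it may grow with $n$ in particular families of problems. As in [11], convex subproblems are assumed to be solved exactly. We count them and make no claim about practical speed.

Several ingredients are known. Envelopes of concave quadratics are studied in abstract convexity [14], and Breiman and Cutler [4] used them for global optimization in low dimension. If a *single* matrix serves at all points, as it does for affine $g$, the bound in item 1 follows by covering one ellipsoid with small balls, in the manner of [2]. The difficulty here is that the directions of concavity rotate. We follow them by combining the distance estimate of the proximal point method [16] with guessed corrections. The idea of enumerating the corrections of a distance-reducing method was used for learning halfspaces in [7]. Đurašinović and Lasserre [8] showed that sums of squares can exploit hidden convexity; the hidden structure in item 3 is nonconvex. Our lower bounds use the classical device of hiding a point outside a ball [5, 13].

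Section 2 introduces the class of functions and the convex subproblem. Section 3 presents the algorithm and its complexity. Section 4 treats restarts and unknown decompositions, and Section 5 proves the lower bounds.

## 2. Concave Quadratic Minorants of Composite Functions

Let $X\subset\mathbb R^n$ be a nonempty compact convex set of diameter at most $D>0$ in the Euclidean norm $|\cdot|$. We consider

$$
\text{(P)}\qquad\left|\begin{array}{ll}\text{minimize}&F(x)\\ \text{subject to}&x\in X.\end{array}\right.
$$

A *concave quadratic with matrix $A$* is a function $q(x)=\alpha+a^{\mathrm T}x-x^{\mathrm T}Ax$, where $A$ is symmetric and positive semidefinite. We call the eigenvalues of $A$ the *curvatures* of $q$. For an integer $r\ge1$, let $\|A\|_{(r)}$ be the sum of the $r$ largest eigenvalues, or of all of them if $r\geq n$. This is a convex function of $A$.

We write $F\in\mathcal C(r,\tau)$ if there is a family $\mathcal K$ of concave quadratics, with uniformly bounded coefficients and with $\|A\|_{(r)}\le\tau$, such that

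$$
F(x)=\max\{q(x)\mid q\in\mathcal K\},\qquad x\in X. \tag{2.1}
$$

If every matrix satisfies $\operatorname{tr}A\le\tau$, we write $F\in\mathcal C(\tau)$. Thus $\mathcal C(\tau)\subset\mathcal C(r,\tau)$ for every $r$, and a finite convex function on $\mathbb R^n$ belongs to $\mathcal C(0)$. Both classes are closed under finite maxima and convex combinations. The next lemma deals with increasing compositions.

**Lemma 2.1.** *For $j=1,\ldots,p$, let $g_j\in\mathcal C(\tau_j)$ take values in $[\ell_j,u_j]$ on $X$. Suppose that at each $\bar x\in X$, some quadratic attaining the maximum (2.1) for $g_j$ has gradient of norm at most $G_j$. Let $f$ be continuously differentiable on $Y=\prod_j[\ell_j,u_j]$, and suppose that, for some $\lambda_j\geq0$,*

$$
0\le\partial_jf\le\beta_j\ \text{ on }Y,\qquad f(y)+\sum_{j=1}^p\lambda_jy_j^2\ \text{ is convex on }Y. \tag{2.2}
$$

*Then $f\circ g\in\mathcal C(\tau)$ with $\tau=\sum_j(\lambda_jG_j^2+\beta_j\tau_j)$.*

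*Proof:* Fix $\bar x\in X$. For $x\in X$ put $d=x-\bar x$, $\bar y=g(\bar x)$ and $y=g(x)$. By assumption,

$$
y_j\ge\bar y_j+\Delta_j-d^{\mathrm T}A_jd,\qquad \Delta_j=\xi_j^{\mathrm T}d,
$$

where $|\xi_j|\le G_j$ and $\operatorname{tr}A_j\le\tau_j$. Let $z$ be the projection of $\bar y+\Delta$ onto $Y$. Then $|z_j-\bar y_j|\le|\Delta_j|$. Writing $t_+=\max\{t,0\}$, we obtain from (2.2)

$$
\begin{aligned}
f(y)&\ge f(z)-\sum_j\beta_j(z_j-y_j)_+,\\
f(z)&\ge f(\bar y)+\nabla f(\bar y)^{\mathrm T}(z-\bar y)-\sum_j\lambda_j\Delta_j^2\\
&\ge f(\bar y)+\nabla f(\bar y)^{\mathrm T}\Delta-\sum_j\lambda_j\Delta_j^2-\sum_j\beta_j(\bar y_j+\Delta_j-z_j)_+ .
\end{aligned}
$$

Since $z_j$ lies between $y_j$ and $\bar y_j+\Delta_j$,

$$
(z_j-y_j)_++(\bar y_j+\Delta_j-z_j)_+=(\bar y_j+\Delta_j-y_j)_+\le d^{\mathrm T}A_jd .
$$

Therefore

$$
f(g(x))\ge f(\bar y)+\sum_j\partial_jf(\bar y)\,\xi_j^{\mathrm T}d-d^{\mathrm T}Ad,\qquad A=\sum_j(\lambda_j\xi_j\xi_j^{\mathrm T}+\beta_jA_j). \tag{2.3}
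$$

Equality holds at $x=\bar x$, and $\operatorname{tr}A\le\tau$. The coefficients are bounded uniformly in $\bar x$. □

For convex $g_j$ we have $A_j=0$, and $\xi_j$ is a subgradient. Every twice continuously differentiable nondecreasing $f$ satisfies (2.2) for some $\beta$ and $\lambda$. The first two examples below contain the test problems of [11], with arbitrary convex factors in place of affine ones.

**Example 1 (products).** Let the $g_j$ be convex with $g_j\ge\ell_j>0$, and let $\omega_j\ge0$ sum to one. The logarithm of the geometric mean $\prod_jg_j^{\omega_j}$ corresponds to $f(y)=\sum_j\omega_j\log y_j$. We may take $\lambda_j=\omega_j/(2\ell_j^2)$, so that

$$
\tau\le\tfrac12\max_j\,(G_j/\ell_j)^2. \tag{2.4}
$$

**Example 2 (means of products).** Let the $g_j$ be convex and nonnegative, with $G_j\le G$. Let $f(y)=\sum_{i,j}\omega_{ij}y_iy_j$, where $\omega_{ij}\ge0$ sum to one. Since $y_iy_j+(y_i^2+y_j^2)/2$ is convex, we obtain $\tau\le G^2$.

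**Example 3 (polynomials).** Let $D\le1$, and let $F$ be a polynomial of degree $k\geq 2$. Suppose that the tensors $T_j=\nabla^jF(\bar x)/j!$, $2\le j\le k$, have Frobenius norm at most $B>0$ for all $\bar x\in X$. Let $M_j$ be $T_j$ written as an $n^{j-1}\times n$ matrix. For $|d|\le1$,

$$
|T_j(d,\ldots,d)|\le|M_jd|\,|d|\le\frac{\sqrt r}{2B}|M_jd|^2+\frac{B}{2\sqrt r}|d|^2 .
$$

Taylor's formula then gives $F\in\mathcal C(r,(k-1)B\sqrt r)$ for every $r$.

In general, the matrix in (2.3) cannot be replaced by a fixed one of comparable trace. For instance, $F(x)=\log(1+|x|^2)$ belongs to $\mathcal C(8)$ on the ball of radius 2, by (2.4). Its radial second derivative on the boundary is $-6/25$. Hence $F(x)+x^{\mathrm T}Ax$ is convex on the ball only if $\operatorname{tr}A\ge3n/25$.

From now on let $F\in\mathcal C(r,\tau)$ with $\tau>0$. For $b\in\mathbb R^n$ consider

$$
(\mathrm Q(b))\qquad\left|\begin{array}{ll}\text{minimize}&F(x)+2\tau|x-b|^2\\ \text{subject to}&x\in X.\end{array}\right.
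$$

**Lemma 2.2.** *Problem $(\mathrm Q(b))$ is a convex program. For each optimal solution $\bar x$ there is a concave quadratic $q$, with $\|A\|_{(r)}\le\tau$, such that $q(\bar x)=F(\bar x)$ and*

$$
q(x)\le F(x),\qquad\bigl(\nabla q(\bar x)+4\tau(\bar x-b)\bigr)^{\mathrm T}(x-\bar x)\ge0,\qquad x\in X. \tag{2.5}
$$

*Proof:* Replace $\mathcal K$ by its closed convex hull. This set is compact, and both (2.1) and the bound on $\|A\|_{(r)}$ are preserved. No curvature exceeds $\tau$, so $q(x)+2\tau|x-b|^2$ is convex in $x$. The objective of $(\mathrm Q(b))$ is a maximum of such functions and is therefore convex.

The same expression is affine in $q$. By the minimax theorem there is $q\in\mathcal K$ such that $(\bar x,q)$ is a saddle point. Maximality in $q$ gives $q(\bar x)=F(\bar x)$, and minimality in $x$ gives the second inequality of (2.5). □

We call any $q$ with these properties a *dual solution* of $(\mathrm Q(b))$. Solving $(\mathrm Q(b))$ will mean finding both $\bar x$ and $q$. In the examples, $q$ is read off from the optimality conditions:

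- If $F$ is differentiable, any minorant with $\|A\|_{(r)}\le\tau$ that has the same value and gradient as $F$ at $\bar x$ is a dual solution.
- If $F=f\circ g$ with convex $g_j$, then $F$ and the convex function $\sum_j\partial_jf(\bar y)g_j$ have the same directional derivatives at $\bar x$ along $X$. The optimality condition therefore supplies subgradients $\xi_j$ for which (2.3) is a dual solution.
- If $F$ is a finite maximum of differentiable functions, their tangent minorants are averaged with the Lagrange multipliers as weights.

## 3. Outer Approximation Algorithm by Balls

We maintain a union of balls that contains every feasible point substantially better than the incumbent. One convex program allows a ball to be replaced by smaller ones. A ball may have many successors, but only a few of them are nearly as large as it is.

### 3.1. Approximation of the set of better solutions

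Put

$$
s=D/\sqrt r,\qquad\epsilon_r=13\tau s^2=13\tau D^2/r. \tag{3.1}
$$

For an integer $L\ge0$, the ball of *level* $L$ with center $b$ is

$$
B(b,L)=\{x\in\mathbb R^n\mid |x-b|^2\le Ls^2\}.
$$

Let $\bar x$ solve $(\mathrm Q(b))$, and let $A$ be the matrix of a dual solution.

**Lemma 3.1.** *For every $x\in X$, the vector $d=x-\bar x$ satisfies*

$$
2\tau|d|^2\le2\tau|x-b|^2+F(x)-F(\bar x)+d^{\mathrm T}Ad. \tag{3.2}
$$

*Proof:* By (2.5),

$$
F(x)\ge F(\bar x)+\nabla q(\bar x)^{\mathrm T}d-d^{\mathrm T}Ad\ge F(\bar x)+4\tau(b-\bar x)^{\mathrm T}d-d^{\mathrm T}Ad .
$$

It remains to use $2(b-\bar x)^{\mathrm T}d=|d|^2+|b-\bar x|^2-|x-b|^2\ge|d|^2-|x-b|^2$. □

A better point $x$ is thus closer to $\bar x$ than to $b$, unless $d^{\mathrm T}Ad$ is large. In the latter case $d$ has large components along the leading eigenvectors of $A$, and we guess them.

Let $e_1,\ldots,e_n$ be orthonormal eigenvectors of $A$, with eigenvalues $\sigma_1\ge\cdots\ge\sigma_n\ge0$. For $w\in\mathbb Z^n$, let $k(w)$ be the index of the last nonzero entry, with $k(0)=0$. Define

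$$
b(w)=\bar x+s\sum_iw_ie_i,\qquad c(w)=1+k(w)+\sum_i|w_i|. \tag{3.3}
$$

**Lemma 3.2.** *Let $x\in X\cap B(b,L)$ satisfy $F(x)\le F(\bar x)-\epsilon_r$. Then there is $w\in\mathbb Z^n$ with $c(w)\le L$ and*

$$
x\in B(b(w),L-c(w)).
$$

*Proof:* Write $d=x-\bar x=s\sum_i\delta_ie_i$. It suffices to find $w$ such that

$$
|\delta-w|^2\le L-c(w), \tag{3.4}
$$

since this also implies $c(w)\le L$. Put $r'=\min\{r,n\}$ and

$$
\theta=\max_{1\le k\le r'}\frac1k\sum_{i\le k}\delta_i^2 .
$$

Summation by parts gives

$$
\sum_{i\le r'}\sigma_i\delta_i^2=\sum_{k<r'}(\sigma_k-\sigma_{k+1})\sum_{i\le k}\delta_i^2+\sigma_{r'}\sum_{i\le r'}\delta_i^2\le\theta\sum_{i\le r'}\sigma_i\le\theta\tau .
$$

Any remaining eigenvalue is at most $\tau/r$, and $|d|^2\le D^2=rs^2$. Hence $d^{\mathrm T}Ad\le\tau s^2(\theta+1)$. Dividing (3.2) by $2\tau s^2$, we get

$$
|\delta|^2\le L-6+\theta/2. \tag{3.5}
$$

If $\theta\le10$, then $w=0$ satisfies (3.4).

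Suppose that $\theta>10$, and let $k$ attain the maximum defining $\theta$. Let $w_i$ be an integer nearest to $\delta_i$ for $i\le k$, and let $w_i=0$ for $i>k$. By (3.5),

$$
|\delta-w|^2\le|\delta|^2-k\theta+k/4\le L-6-k(\theta/2-1/4).
$$

The Cauchy–Schwarz inequality gives $\sum_{i\le k}|\delta_i|\le k\sqrt\theta$, and so

$$
c(w)\le1+k(\sqrt\theta+3/2).
$$

Since $\theta/2-1/4\ge\sqrt\theta+3/2$ for $\theta\ge10$, inequality (3.4) follows. □

### 3.2. Description of the algorithm

**Algorithm 1.**

*Step 0.* Choose $b^0\in X$. Set $\mathcal B=\{(b^0,r)\}$ and $v^\circ=+\infty$.

*Step 1.* If $\mathcal B$ is empty, stop and return the incumbent $x^\circ$. Otherwise remove any pair $(b,L)$ from $\mathcal B$. Solve $(\mathrm Q(b))$ to obtain $\bar x$ and the matrix $A$ of a dual solution.

*Step 2.* If $F(\bar x)<v^\circ$, set $x^\circ=\bar x$ and $v^\circ=F(\bar x)$.

*Step 3.* Compute the eigenvectors of $A$. For each $w\in\mathbb Z^n$ with $c(w)\le L$, add $(b(w),L-c(w))$ to $\mathcal B$. Go to Step 1. □

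**Theorem 3.3.** *Let $X$ be a nonempty compact convex set of diameter at most $D$, and let $F\in\mathcal C(r,\tau)$ with $\tau>0$. Algorithm 1 stops after solving at most $4^r$ convex programs, and*

$$
F(x^\circ)<\min_{x\in X}F(x)+13\tau D^2/r .
$$

*Proof:* Whenever Step 1 begins, the balls listed in $\mathcal B$ cover

$$
\{x\in X\mid F(x)\le v^\circ-\epsilon_r\}. \tag{3.6}
$$

This holds initially because $X\subset B(b^0,r)$. It is preserved by Lemma 3.2, because $v^\circ$ never increases and $v^\circ\le F(\bar x)$ after Step 2. At termination the set (3.6) is therefore empty, which proves the error bound.

Let $T(L)$ be the number of pairs processed among a pair of level $L$ and its descendants. Since $\sum_{t\in\mathbb Z}4^{-|t|}=5/3$, grouping the vectors $w$ by $k(w)$ gives

$$
\sum_{w\in\mathbb Z^n}4^{-c(w)}\le\frac14\sum_{k\ge0}\Bigl(\frac5{12}\Bigr)^k=\frac37 .
$$

We have $T(0)=1$. For $L\ge1$, induction yields

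$$
T(L)\le1+\sum_{w:\,c(w)\le L}4^{L-c(w)}\le1+\tfrac37\,4^L\le4^L .
$$

The initial pair has level $r$. □

The search tree has depth at most $r$. A depth-first implementation that generates successors one at a time thus needs to store only polynomially many numbers in $n$ and $r$.

**Corollary 3.4.** *Let $g_1,\ldots,g_p$ be convex on $\mathbb R^n$, and let the subgradients of $g_j$ on $X$ have norm at most $G_j$. Let $f$ be continuously differentiable and satisfy (2.2) on a box containing $g(X)$. If $\tau=\sum_j\lambda_jG_j^2>0$, a globally $\epsilon$-optimal solution for $f\circ g$ is found with at most*

$$
4^{\lceil13\tau D^2/\epsilon\rceil}
$$

*convex programs. In particular, suppose that $g_j\ge\ell_j>0$ on $X$ and $G_jD/\ell_j\le\gamma$ for all $j$, where $\gamma>0$. Then any weighted geometric mean of the $g_j$ is minimized within a factor $e^\epsilon$ with at most $4^{\lceil7\gamma^2/\epsilon\rceil}$ convex programs, whatever $n$ and $p$ are.*

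*Proof:* Apply Lemma 2.1, and Theorem 3.3 with $r=\lceil13\tau D^2/\epsilon\rceil$. For the last assertion use (2.4). □

The last guarantee concerns the geometric mean. For the product $g_1\cdots g_p$ itself, the corresponding factor is $e^{p\epsilon}$.

The method also handles any number of nonconvex constraints, even when their directions of concavity together span $\mathbb R^n$.

**Corollary 3.5.** *Let $F_1,\ldots,F_N\in\mathcal C(r,\tau)$ with $\tau>0$. With at most $4^r$ convex programs, one either finds $x\in X$ such that $F_i(x)<13\tau D^2/r$ for all $i$, or proves that the system $F_i(x)\le0$, $i=1,\ldots,N$, has no solution in $X$.*

*Proof:* Apply Theorem 3.3 to $\max_iF_i$. □

For polynomials as in Example 3, tolerance $\epsilon$ is reached with $r=\lceil(13(k-1)B/\epsilon)^2\rceil$, independently of $n$ and $N$.

## 4. Two Extensions of the Algorithm

### 4.1. Restarts under quadratic growth

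Let $F^*$ be the optimal value of (P), and let $X^*$ be its set of optimal solutions. Under a growth condition, the cost becomes logarithmic in $1/\epsilon$.

**Theorem 4.1.** *Let $F\in\mathcal C(\tau)$ with $\tau>0$. Suppose that $F(x)-F^*\ge\mu\operatorname{dist}(x,X^*)^2$ on $X$ for a known $\mu>0$. Then an $\epsilon$-optimal solution can be improved to an $(\epsilon/2)$-optimal one with at most $4^{\lceil104\tau/\mu\rceil}$ convex programs.*

*Proof:* Intersect $X$ with the ball of radius $\sqrt{\epsilon/\mu}$ about the given solution. The intersection meets $X^*$ and has squared diameter at most $4\epsilon/\mu$. Apply Theorem 3.3 to it with $r=\lceil104\tau/\mu\rceil$. □

### 4.2. Minimization without the decomposition

Formula (2.3) uses $f$ and $g$, but Algorithm 1 accepts any minorant of small trace. For a polynomial $F$, we can search for one by semidefinite programming.

In this subsection $X=\{x\mid h_1(x)\ge0,\ldots,h_m(x)\ge0\}$ is a nonempty polytope, with nonconstant affine $h_i$. Let $\mathcal P_k$ be the cone of sums of terms $\sigma h_{i_1}\cdots h_{i_t}$ of degree at most $k$, where $t\ge0$ and $\sigma$ is a sum of squares of polynomials. Its members are nonnegative on $X$, and $\mathcal P_k\mathcal P_l\subset\mathcal P_{k+l}$. For $\bar x\in X$, with $d=x-\bar x$, consider

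$$
(\mathrm S_k(\bar x))\qquad\left|\begin{array}{ll}\text{minimize}&\operatorname{tr}A\\ \text{subject to}&F(x)-F(\bar x)-\nabla F(\bar x)^{\mathrm T}d+d^{\mathrm T}Ad\in\mathcal P_k,\quad A\succeq0.\end{array}\right.
$$

This is a semidefinite program of size $(m+n)^{O(k)}$. Any feasible $A$ of trace at most $\tau$ yields a dual solution of a subproblem $(\mathrm Q(b))$ solved by $\bar x$.

A polynomial is *SOS-convex* if its Hessian equals $M(x)^{\mathrm T}M(x)$ for a polynomial matrix $M$. Affine functions and convex quadratics are examples. We use four standard facts.

- If $g$ is SOS-convex, then $g(x)-g(\bar x)-\nabla g(\bar x)^{\mathrm T}(x-\bar x)$ is a sum of squares for every $\bar x$ [1].
- An affine function that is nonnegative on $X$ belongs to $\mathcal P_1$ (Farkas' lemma).
- A univariate polynomial that is nonnegative on $[-W,W]$ equals $\sigma_0(t)+(W^2-t^2)\sigma_1(t)$ for some sums of squares $\sigma_0,\sigma_1$ (the Markov–Lukács theorem).
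- A polynomial that is positive on a full-dimensional box is a nonnegative combination of products of the affine functions defining the box [9].

Fix an integer $k\ge1$, numbers $\ell\le u$ and $W>0$, and a polynomial $f$ in $p$ variables. Assume one of the following:

(a) the coefficients of $f$ are nonnegative, and $\ell>0$;

(b) all first partial derivatives of $f$ are positive on $[\ell,u]^p$.

Call a polynomial $g$ *admissible* if it is SOS-convex of degree at most $k$ and

$$
\ell\le g(x)\le u,\qquad|\nabla g(x)|\le W/D,\qquad x\in X. \tag{4.1}
$$

In case (b) we require in addition that $u-g\in\mathcal P_k$. This is automatic for affine $g$, but it is a real restriction otherwise. Case (a), which includes products, has no such requirement.

**Lemma 4.2.** *There are constants $k^*\ge k$ and $C>0$, depending only on $f,k,\ell,u,W$, with the following property. If $g_1,\ldots,g_p$ are admissible and $F=f\circ g$, then for every $\bar x\in X$ problem $(\mathrm S_{k^*}(\bar x))$ has a feasible matrix of trace at most $C/D^2$.*

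*Proof:* We write $\mathcal P$ for a cone $\mathcal P_l$ whose order $l$ depends only on $f,k,\ell,u,W$. The order may increase from line to line.

Put $\bar y_j=g_j(\bar x)$ and $\Delta_j=\nabla g_j(\bar x)^{\mathrm T}(x-\bar x)$. By the first two facts,

$$
g_j-\bar y_j-\Delta_j\in\mathcal P,\qquad W\pm\Delta_j\in\mathcal P,\qquad g_j-\ell\in\mathcal P. \tag{4.2}
$$

For the last inclusion, linearize $g_j$ at a minimizer over $X$. That linearization is at least $\ell$ on $X$.

The point $\bar y+\Delta$ may leave the region where $f$ increases, so we need a polynomial substitute for the projection in Lemma 2.1. In case (a) put $\eta=\ell$. In case (b) choose $\eta>0$ so that the partial derivatives of $f$ are positive on $[\ell-\eta,u]^p$. Define

$$
K=\lceil W^2/\eta^2\rceil,\qquad\rho(t)=(1-t^2/W^2)^K,\qquad z_j=\ell+\rho(\Delta_j)(\bar y_j-\ell+\Delta_j).
$$

On $[-W,W]$ we have $0\le\rho\le1$ and $|t|\rho(t)\le|t|e^{-Kt^2/W^2}\le\eta$. Hence $\rho(\Delta_j)$, $1-\rho(\Delta_j)$ and $\eta+\Delta_j\rho(\Delta_j)$ belong to $\mathcal P$. Together with (4.2), this gives

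$$
\begin{aligned}
g_j-z_j&=\rho(\Delta_j)(g_j-\bar y_j-\Delta_j)+(1-\rho(\Delta_j))(g_j-\ell)\in\mathcal P,\\
z_j-\ell+\eta&=\rho(\Delta_j)(\bar y_j-\ell)+\eta+\Delta_j\rho(\Delta_j)\in\mathcal P.
\end{aligned} \tag{4.3}
$$

In case (a), each $\partial_jf(y)$ is a nonnegative combination of products of the functions $y_i-\ell+\eta=y_i$. In case (b) the same is true if the factors $u-y_i$ are also allowed. At $y(t)=z+t(g-z)$ these factors are

$$
(z_i-\ell+\eta)+t(g_i-z_i),\qquad(u-g_i)+(1-t)(g_i-z_i).
$$

Expanding the products, integrating and using (4.3), we obtain

$$
f(g)-f(z)=\sum_j(g_j-z_j)\int_0^1\partial_jf(y(t))\,dt\in\mathcal P. \tag{4.4}
$$

Next consider $E=f(z)-f(\bar y)-\nabla f(\bar y)^{\mathrm T}\Delta$. This is a fixed polynomial in $(\bar y,\Delta)$. Since $z_j-\bar y_j-\Delta_j$ is divisible by $\Delta_j^2$, every term of $E$ has degree at least two in $\Delta$. Thus $E$ is a sum of a fixed number of terms $\gamma M\Delta_i\Delta_j$. Here $M$ is a monomial in $\Delta$, and $\gamma$ is bounded uniformly for $\bar y\in[\ell,u]^p$.

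For such a term put $H=|\gamma|W^{\deg M}$. Repeated use of the identity

$$
2(UV\pm ab)=(U+a)(V\pm b)+(U-a)(V\mp b)
$$

shows that $H\pm\gamma M\in\mathcal P$. Consequently

$$
\gamma M\Delta_i\Delta_j+\frac H2(\Delta_i^2+\Delta_j^2)=\frac{H+\gamma M}4(\Delta_i+\Delta_j)^2+\frac{H-\gamma M}4(\Delta_i-\Delta_j)^2\in\mathcal P .
$$

Summing over the terms gives $E+C_0\sum_j\Delta_j^2\in\mathcal P$, for some $C_0>0$ depending only on the fixed data.

Add (4.4), and note that $\nabla f(\bar y)^{\mathrm T}\Delta=\nabla F(\bar x)^{\mathrm T}d$. It follows that

$$
A=C_0\sum_j\nabla g_j(\bar x)\nabla g_j(\bar x)^{\mathrm T}
$$

is feasible. Its trace is at most $C_0pW^2/D^2$. □

**Theorem 4.3.** *Fix $f,k,\ell,u,W$ satisfying (a) or (b), and let $k^*,C$ be as in Lemma 4.2. Let $X$ be a nonempty polytope of diameter at most $D$, given by $m$ inequalities. Suppose that*

$$
F=g_0+\sum_{i=1}^N\omega_if(g_{i1},\ldots,g_{ip}),\qquad\omega_i\ge0,\quad\sum_i\omega_i\le1, \tag{4.5}
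$$

*where $N$ is arbitrary, $g_0$ is SOS-convex of degree at most $k$, and all $g_{ij}$ are admissible. Then a globally $\epsilon$-optimal solution of (P) can be found with at most $4^{\lceil13C/\epsilon\rceil}$ convex programs $(\mathrm Q(b))$ and as many semidefinite programs of size $(m+n)^{O(k^*)}$. The algorithm uses only the coefficients of $F$ and of the $h_i$, and the numbers $D,k^*,C,\epsilon$.*

*Proof:* Put $\tau=C/D^2$. The constraint of $(\mathrm S_{k^*}(\bar x))$ is preserved under nonnegative combinations of pairs $(F,A)$, and $g_0$ satisfies it with $A=0$. By Lemma 4.2, the problem therefore has a feasible matrix of trace at most $\tau$ at every $\bar x\in X$. In particular $F\in\mathcal C(\tau)$.

Run Algorithm 1 with $r=\lceil13C/\epsilon\rceil$, and obtain the matrix in Step 1 from $(\mathrm S_{k^*}(\bar x))$. Theorem 3.3 gives the result. □

The order $k^*$ depends on none of $n$, $m$, $N$ and $\epsilon$.

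## 5. Lower Bounds

We now consider arbitrary methods, possibly randomized, that know $F$ and know that $0\in X$. They learn more about $X$ only by solving convex programs. In one *call*, a method submits a lower semicontinuous convex function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$. It receives a minimizer of $\varphi$ on $X$. If $\{x\mid\varphi(x)<\min_X\varphi\}$ is nonempty, it also receives a hyperplane separating that set from $X$. The method must always return a feasible point.

Let $V=\{\pm1/\sqrt n\}^n$, and define

$$
X_0=\{x\mid |x|\le1/2\},\qquad X_v=\operatorname{conv}(X_0\cup\{v\}),\quad v\in V.
$$

These sets have diameter at most $3/2$. For uniformly distributed $v\in V$ and $|a|\le1$, Hoeffding's inequality gives

$$
\Pr\{a^{\mathrm T}v\ge1/2\}\le e^{-n/8}. \tag{5.1}
$$

**Lemma 5.1.** *Suppose that a method makes at most $e^{n/8}/2$ calls. Then there are $v\in V$ and valid replies for $X_v$ under which it returns a point of $X_0$ with probability at least $1/2$.*

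*Proof:* Fix a reply for $X_0$ to every $\varphi$. If the convex set $S=\{x\mid\varphi(x)<\min_{X_0}\varphi\}$ is empty, the reply is valid for every $X_v$. Otherwise choose the hyperplane $a^{\mathrm T}x=1/2$, where $|a|=1$ and $a^{\mathrm T}x\ge1/2$ on $S$.

If $a^{\mathrm T}v<1/2$, then $a^{\mathrm T}x<1/2$ on $X_v\setminus X_0$. Hence $X_v$ misses $S$, and the reply is valid for $X_v$ too. We use it for $X_v$ whenever this happens.

Fix the random choices of the method and run it on $X_0$. By (5.1), for at least half of all $v$ the run on $X_v$ is identical, and so it ends at a point of $X_0$. Averaging over the random choices gives the required $v$. □

**Theorem 5.2.** *(i) Let $\sigma_1\ge\sigma_2\ge\cdots\ge0$, $r\ge1$ and $D>0$, and put $\kappa_r=(\sigma_1+\cdots+\sigma_r)/r$. In dimension $n=20r$ there is a finite maximum $F$ of concave quadratics, each with curvatures $\sigma_1,\ldots,\sigma_n$, with the following property. For every method making at most $4^r$ calls, there is a compact convex set of diameter at most $D$ on which its error is at least $\kappa_rD^2/60$ with probability at least $1/2$.*

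*(ii) Let $n\ge1$ and $\epsilon=1/(11n)$. Suppose that a method minimizes the geometric mean of the $2n$ functions $2\pm x_i$ within a factor $e^\epsilon$, with probability above $1/2$, on every $X_v$. Then it needs more than $\frac12e^{1/(88\epsilon)}$ calls.*

*Proof:* (i) Let

$$
F(x)=\max_\pi\Bigl(-\sum_{i=1}^n\sigma_ix_{\pi(i)}^2\Bigr),
$$

where $\pi$ ranges over all permutations. By homogeneity we may assume that $D=3/2$. The maximum is at least the average, so $F(x)\ge-\kappa_n|x|^2\ge-\kappa_n/4$ on $X_0$. On the other hand, $F(v)=-\kappa_n$ for $v\in V$.

Since $4^r\le e^{20r/8}/2$, Lemma 5.1 applies. As $\kappa_n\ge\kappa_r/20$, the error is at least $3\kappa_r/80=\kappa_rD^2/60$.

(ii) The logarithm of the geometric mean is

$$
F(x)=\log2+\frac1{2n}\sum_i\log(1-x_i^2/4).
$$

For $x_i^2\le1/4$ we have $\log(1-x_i^2/4)\ge-4x_i^2/15$. Hence $F\ge\log2-1/(30n)$ on $X_0$, whereas $F(v)\le\log2-1/(8n)$. The difference is at least $11/(120n)>\epsilon$, and Lemma 5.1 applies. □

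Theorem 3.3, with $\tau=r\kappa_r$, and Theorem 5.2(i) together determine the best worst-case error for any prescribed curvatures $\sigma_1\ge\sigma_2\ge\cdots$. With $4^r$ convex programs and unrestricted $n$, it lies between $\kappa_rD^2/60$ and $13\kappa_rD^2$. The instances in (ii) satisfy the assumptions of Corollary 3.4 with $\gamma=3/2$, so the order $1/\epsilon$ of its exponent is optimal.

Monotonicity cannot be dropped from that corollary. Take $p=1$, $g(x)=|x|^2$ and $f(y)=-y$. Then $f$ is convex, but Lemma 5.1 shows that an error below $3/4$ requires exponentially many calls in $n$.

Finally, the minorants cannot be replaced by local information on $F$. This explains why Theorem 4.3 uses the algebraic form of the objective.

**Theorem 5.3.** *There is a twice continuously differentiable function $f$, increasing on $[-16,17]^2$, with the following property. Let $X$ be the unit ball, and let $F=f(g_1,g_2)$, where $g_{1,2}(x)=|x|^2\pm16v^{\mathrm T}x$ and $v\in V$ is unknown. Suppose that a method evaluates $F$ and its derivatives at no more than $e^{n/8}/2-1$ points of $X$, and has no other information on $v$. Then for some $v$ its error is at least $1$ with probability at least $1/2$.*

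*Proof:* Let $\psi(t)=16(t-1/2)_+^3$ and

$$
f(y)=(y_1+y_2)/2-\psi\bigl((y_1-y_2)/32\bigr).
$$

Since $0\le\psi'(t)<16$ for $t\le33/32$, both partial derivatives of $f$ are positive on $[-16,17]^2$. This box contains $g(X)$.

We have $F(x)=|x|^2-\psi(v^{\mathrm T}x)$. Thus $F(v)=-1$, and $F$ coincides with $|x|^2$ near every point where $v^{\mathrm T}x<1/2$.

Fix the random choices of the method and run it on $|x|^2$. By (5.1), for at least half of all $v$, the queried points and the returned point all satisfy $v^{\mathrm T}x<1/2$. For these $v$ the run on $F$ is identical, and the returned point has nonnegative value. Averaging over the random choices completes the proof. □
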